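# Optimal relay designs for establishing replication success

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring two significant studies protects against a flaw in either of them, but it has less power than a pooled analysis. Recent criteria for replication success trade one property for the other. We show that this trade-off disappears when the study sizes may depend on the data. In the normal model with known variance and continuous monitoring, every test of level $\alpha^k$ can be divided into $k$ consecutive studies so that success has probability at most $\alpha^s$ whenever $s$ of them have no effect, whatever the effects in the others. If all studies share one effect, power and total sample size are unchanged. Conversely, every non-randomised adaptive design is matched or improved by such a *relay* against all sceptics at once, where a sceptic may attribute data-dependent effects to the studies they distrust. This gives designs that are uniformly most powerful for a common positive effect. With $n$ discrete normal observations, error control remains exact and the loss of power is $O(1/n)$ for standardised effects up to one. In regular one-parameter models the relay is locally asymptotically optimal. At the conventional level and 90% power for a common effect, the guarantees of the two-trials rule are obtained with a 21% smaller maximum sample size.

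## 1 Introduction

A finding is more credible when it does not rest on a single study. The usual formalisation is the two-trials rule, which asks for two results that are each significant at one-sided level $\alpha$. Its *overall* type I error rate, when neither study has an effect, is $\alpha^2$. Its *partial* type I error rate, when only one study lacks an effect, is at most $\alpha$. A pooled analysis at level $\alpha^2$ is considerably more powerful, but one extreme study can then carry the conclusion alone. The choice between the two has long been debated (Fisher, 1999; Maca et al., 2002).

Reverse-Bayes methods offer a compromise. The sceptical $p$-value (Held, 2020) and the sceptical Bayes factor (Pawel and Held, 2022) construct a sceptic who is unmoved by the original study and ask whether the replication refutes that sceptic. Consonni and Egidi (2024) enlarge the class of sceptical priors, and Pawel et al. (2023) plan the replication for a given criterion. Micheloud et al. (2023) and Held (2024) study criteria that keep the overall error rate at $\alpha^2$ and gain power by accepting a larger partial error rate. Behind this work lies a basic question: if both design and analysis are chosen as well as possible, how much does it cost to convince a sceptic?

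This paper answers the question exactly for studies that share an effect. Our starting point is that the sceptical Bayes factor is typically attained where the Bayes factors from the two studies coincide. Pawel and Held reach this balance by adjusting the sceptic's prior. We reach it by adjusting the time at which one study hands over to the next. There are three main findings for the continuously monitored normal model.

1. The error rates of any non-randomised design obey a product inequality. Equality holds exactly when each study contributes a fixed amount of evidence to every success (Theorem 1).
2. Equality can be attained for every test of the pooled data, with no change in its power or sample size (Theorem 2).
3. A uniformly most powerful design therefore exists for general requirements on the error rates (Theorem 3). In particular, one can have the error rates of the two-trials rule together with the power of the pooled test.

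Several ingredients are known. The conditional rejection probability is the basis of adaptive trial design (Proschan and Hunsberger, 1995; Müller and Schäfer, 2001), and Koning and van Meer (2025) use it to make a test anytime-valid without loss of power. We use it to divide a test among studies. Our lower bound is a statistical counterpart of bounds on the influence of dishonest parties in collective coin flipping (Goldreich et al., 1998; see Ambainis et al., 2004, for Kitaev's product bound). Its proof uses the entropy identity of Föllmer (1985). To our knowledge, the relay design and its optimality for replication are new.

Section 2 derives the design and Section 3 studies its properties. Section 4 treats discrete observations and non-normal models. Section 5 gives a numerical illustration and Section 6 discusses limitations. Longer proofs are in the appendices.

### Notation and assumptions

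Write $\bar\Phi=1-\Phi$ and $z(a)=\Phi^{-1}(1-a)$. Let $t$ be the total sample size so far, scaled so that the unit variance is one, and let $X_t$ be the running sum of all observations. Under the overall null hypothesis $P_0$, the process $X$ is a standard Brownian motion with its usual filtration $(\mathcal F_t)$.

A *test* consists of a stopping time $T$ and a success event $R\in\mathcal F_T$ with $R\subset\{T<\infty\}$. Its level is $\alpha_0=P_0(R)$, which we assume to be positive. A *programme* is a test together with a progressively measurable allocation $A_t\in\{1,\dots,k\}$, the study that is being sampled at time $t$. Studies may be stopped, resumed or resized in light of all earlier data, and any success criterion may be used. There is no external randomisation.

An *effect process* is a bounded, progressively measurable drift $\mu_t$. On each $\mathcal F_t$ it defines a law $P^\mu$ with density

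$$\Lambda^\mu_t=\exp\Big(\int_0^t\mu_s\,dX_s-\frac12\int_0^t\mu_s^2\,ds\Big),$$

and the probability of success is $P^\mu(R)=E_0[\Lambda_T^\mu;R]$. Constant study effects $\theta_1,\dots,\theta_k$ correspond to $\mu_t=\theta_{A_t}$. Under a *common effect* $\mu_t=\theta$, the law of $X$ does not depend on the allocation.

A *sceptic* is described by a set $S\subset\{1,\dots,k\}$. They hold that the studies in $S$ have no effect, and they distrust the others, which may be biased in a way that depends on the data. The error rate against this sceptic is

$$\alpha(S)=\sup\{P^\mu(R):\ \mu_t=0\text{ whenever }A_t\in S\}.$$

Thus $\alpha(\{1,\dots,k\})=\alpha_0$ is the overall type I error rate, and $\alpha(\{i\})$ bounds the partial type I error rate when study $i$ has no effect. We write $\alpha^{\le}(S)$ for the same supremum with $\mu_t\le0$ in place of $\mu_t=0$.

## 2 Reverse-Bayes design of replication programmes

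### 2.1 The evidence from each study

Reverse-Bayes analysis starts from a conclusion and derives an opinion that leads to it. Here the conclusion is $R$. We represent an *advocate*, who is certain of success, by $Q=P_0(\,\cdot\mid R)$. At time $t$ the likelihood ratio of the advocate to the null hypothesis is $M_t/\alpha_0$, where

$$M_t=P_0(R\mid\mathcal F_t)=\alpha_0+\int_0^tH_s\,dX_s$$

by the martingale representation theorem. Put $u_t=H_t/M_t$ while $M_t>0$, and $u_t=0$ afterwards. This is the effect that the advocate predicts at time $t$. We call the test *monotone* if $u\ge0$.

On $R$ the process $M$ stays positive and ends at one. The *evidence from study $i$* is its part of the log likelihood ratio,

$$L_i=\int_0^T\mathbf 1\{A_t=i\}\Big(u_t\,dX_t-\frac12u_t^2\,dt\Big).$$

By Itô's formula,

$$L_1+\dots+L_k=\log(1/\alpha_0)\quad\text{on }R.\tag{1}$$

Every success therefore carries the same total evidence, and the allocation only decides how it is shared. We call a programme *balanced* if each $L_i$ is almost surely constant on $R$.

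**Theorem 1.** *For any programme, put $a_i=\exp(-E_QL_i)$. Then $0<a_i\le1$, $a_1\cdots a_k=\alpha_0$, and*

$$\alpha(S)\ge\prod_{i\in S}a_i\quad\text{for every }S.\tag{2}$$

*The following are equivalent:*

*(i) $\prod_i\alpha(\{i\})=\alpha_0$;*

*(ii) equality holds in (2) for every $S$;*

*(iii) the programme is balanced.*

*If the programme is balanced and its test is monotone, then also $\alpha^\le(S)=\prod_{i\in S}a_i$.*

The proof is in Appendix A. The sceptic used in it predicts the distrusted studies just as the advocate does, so those studies cannot tell the two apart. This sceptic plays the role that the sufficiently sceptical prior has in Pawel and Held (2022).

### 2.2 The relay design

Take any test and any $a_1,\dots,a_k\in(0,1]$ with product $\alpha_0$. Put $\tau_0=0$ and

$$\tau_i=\inf\{t:M_t\ge a_{i+1}\cdots a_k\},\qquad i=1,\dots,k-1.$$

The *relay* samples study $i<k$ from $\tau_{i-1}$ until $\tau_i$, and study $k$ from $\tau_{k-1}$ onwards.

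**Theorem 2.** *The relay has $\alpha(S)=\prod_{i\in S}a_i$ for every $S$. If the test is monotone, the same holds for $\alpha^\le(S)$.*

*Consequently, for every programme there is a relay whose error rate $\alpha(S)$ is no larger for any $S$, and which has the same power and the same distribution of total sample size under every common effect.*

*Proof.* On $R$, the continuous process $M$ moves from $a_1\cdots a_k$ to one. Hence every $\tau_i$ is at most $T$, and $M_{\tau_i}=a_{i+1}\cdots a_k$. During study $i$ the process $M$ is therefore multiplied by exactly $1/a_i$, so $L_i=\log(1/a_i)$. The relay is balanced and Theorem 1 applies. For the second claim, keep the test of the given programme and use the numbers $a_i$ from Theorem 1. ∎

The most important case is the pooled $z$-test with $T=n$ and $R=\{X_n>z(\alpha_0)\sqrt n\}$. It is monotone, because

$$M_t=\Phi\Big(\frac{X_t-z(\alpha_0)\sqrt n}{\sqrt{n-t}}\Big)$$

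is increasing in $X_t$. Box 1 summarises the resulting procedure.

> **Box 1: The relay $z$-test.** Fix the total sample size $n$ and the levels $a_1,\dots,a_k$. Put $z_i=z(a_{i+1}\cdots a_k)$ for $i=0,\dots,k-1$.
>
> 1. **Study $i<k$.** Sample until the pooled sum satisfies $X_t+z_i\sqrt{n-t}\ge z_0\sqrt n$. Then close the study and start the next one.
> 2. **Study $k$.** Use the remaining sample size for an ordinary one-sided $z$-test at level $a_k$.
>
> → Declare *replication success* if study $k$ is reached and is significant. This happens exactly when the pooled $z$-value exceeds $z_0$.

### 2.3 The relay Bayes factor

The sceptical Bayes factor measures the degree of success without a prespecified level. A relay can do the same. Let $\pi$ be a prior on $(0,\infty)$, for instance the truncated advocacy prior from a completed original study. The replication Bayes factor (Verhagen and Wagenmakers, 2014) of the pooled new data is

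$$\mathrm{BF}_t=\Big\{\int\exp(\theta X_t-\theta^2t/2)\,\pi(d\theta)\Big\}^{-1}.$$

Fix $\rho\in(0,1)$. Let the $k$ studies take turns in cyclic order, and end a turn when $\mathrm{BF}_t$ first falls to the next power of $\rho$. After $m$ complete rounds, report the *relay Bayes factor* $\rho^m$. For each study, this is the product of the Bayes factors of its $m$ turns, with the prior updated between turns as in Ly et al. (2019).

**Corollary 1.** *If the effect is non-positive in the studies in $S$, then for every $\gamma\in(0,1)$ the probability that the relay Bayes factor ever falls to $\gamma$ or below is at most $\gamma^{|S|}$.*

*Proof.* Under $P_0$, the process $1/\mathrm{BF}_t$ is a continuous positive martingale that starts at one and tends to zero (Robbins and Siegmund, 1970). Consider the test that stops with success when $\mathrm{BF}_t=\rho^{km}$. It has $M_t=\rho^{km}/\mathrm{BF}_{t\wedge T}$. It is monotone, because before stopping $u_t$ is the posterior mean of $\theta$. On success every $L_i$ equals $m\log(1/\rho)$. Apply Theorem 1 with the least $m$ for which $\rho^m\le\gamma$. ∎

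Up to a factor $\rho$, the relay Bayes factor is the $k$th root of the smallest pooled Bayes factor so far. This root cannot be improved: by Theorem 1, for the event that $\mathrm{BF}_t$ reaches $\gamma^k$, every allocation has $\alpha(\{i\})\ge\gamma$ for some $i$.

## 3 Properties

### 3.1 Most powerful programmes

A *requirement* is a finite list of inequalities of the form $\sum_S\lambda(S)\alpha(S)\le\bar\alpha$ with $\lambda\ge0$. This includes bounds on individual error rates, as well as sceptics who have a prior distribution on $S$. Let $\alpha_*$ be the maximum of $a_1\cdots a_k$ over all $a\in[0,1]^k$ for which the error rates $\prod_{i\in S}a_i$ meet the requirement. We assume $0<\alpha_*<1$.

**Theorem 3.** *The relay $z$-test with maximising levels $a_i$ meets the requirement, even with $\alpha^\le$ in place of $\alpha$. Among all programmes with $T\le n$ that meet the requirement, it has the largest power at every common effect $\theta>0$, namely*

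$$\Phi\{\theta\sqrt n-z(\alpha_*)\}.\tag{3}$$

*Its power is at least (3) whenever all study effects are at least $\theta$. It therefore also maximises the minimum power over such effects.*

*Proof.* The first claim follows from Theorem 2. If a programme meets the requirement, then by (2) so do the products of its numbers $a_i$. Hence its level is at most $\alpha_*$. Under a common effect, the Neyman–Pearson lemma bounds its power by (3), and the pooled $z$-test attains this bound. Finally, if $\mu\ge\theta$, then $X_n\ge\theta n+W_n$ for a $P^\mu$-Brownian motion $W$. ∎

Three examples give the cost of different forms of scepticism.

**Every study must show the effect.** The requirement $\alpha(\{i\})\le\alpha$ for all $i$ gives $\alpha_*=\alpha^k$. Suppose that an overall error rate of $\alpha^k$ is demanded as well, as is customary for $k=2$. The upper bound then needs only the Neyman–Pearson lemma. In that case the relay is also optimal among randomised programmes, and among programmes that control partial error rates only for constant effects or not at all.

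**At least $k-s+1$ studies must show the effect.** This is the partial conjunction problem (Benjamini and Heller, 2008). The requirement is $\alpha(S)\le\alpha$ for $|S|=s$. Multiplying these inequalities gives $\alpha_*\le\alpha^{k/s}$, and $a_i=\alpha^{1/s}$ attains the bound.

**Each study independently has no effect with probability $p$.** The requirement on the levels is $\prod_i(1-p+pa_i)\le\alpha$, where we assume $\alpha>(1-p)^k$. Equal levels are optimal because $\log(1-p+pe^x)$ is convex. Hence

$$\alpha_*=\Big(\frac{\alpha^{1/k}-1+p}{p}\Big)^k\longrightarrow\alpha^{1/p}\qquad(k\to\infty).$$

For $p=1/2$, the relay controls the error rate under all independent priors on the study effects that are symmetric about zero. These include normal sceptical priors of any variance and their mixtures with a point mass at zero.

The same argument applies to the expected sample size. For Brownian motion, Wald's sequential probability ratio test minimises the expected sample size under both $0$ and $\theta$ among tests with no larger error probabilities (Dvoretzky et al., 1953). Take this test with level $\alpha_*$ and power $1-\beta>\alpha_*$. Its relay minimises both expectations among all programmes that meet the requirement and have at least that power.

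### 3.2 Comparison with fixed study sizes

The $k$-trials rule is balanced, but its success event is not the most powerful one. The pooled test with fixed positive study sizes is most powerful, but for $k\ge2$ its partial type I error rate can be arbitrarily close to one. Since the Neyman–Pearson test is unique, no criterion with such sizes has both properties. This applies in particular to the sceptical $p$-value and the sceptical Bayes factor, however they are calibrated.

The cost of fixing the sizes grows without bound in $k$, even if only constant effects are considered.

**Proposition 1.** *Suppose that the allocation and the total sample size $n$ are deterministic. Suppose that the power at the common effect $\theta>0$ is at least $1-\beta>\alpha$, and that the success probability is at most $\alpha$ when one effect is zero and the others equal $\theta$. Then*

$$n\theta^2\ge k\log\{1+4k(1-\alpha-\beta)^2\}.$$

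The proof is in Appendix B. The relay meets the same error and power conditions with

$$n\theta^2=\{z(\alpha^k)+z(\beta)\}^2\sim2k\log(1/\alpha).$$

It therefore saves a factor of order at least $\log k$. A similar gain from adaptive sampling is known in sparse signal recovery (Malloy and Nowak, 2014).

### 3.3 Individual significance and the paradoxes

Let all $a_i<1/2$. If the relay $z$-test succeeds, then every study $i$ is significant at level $a_i$ in its own ordinary $z$-test. For study $k$ this holds by definition. A study $i<k$ that starts with sample size $r$ remaining is closed when its own sum reaches $h(t)=z_{i-1}\sqrt r-z_i\sqrt{r-t}$. Under the null hypothesis this has probability $a_i$, by optional stopping of $M$. Hence $\bar\Phi\{h(t)/\sqrt t\}\le a_i$ for every $t$, as claimed.

In particular, all effect estimates are positive, which excludes the replication paradox. Given a completed original study with estimate $\hat\theta_o>0$, one may also apply the relay to $X_t-d\hat\theta_ot$ for a chosen $d>0$. Success then requires every relative effect estimate to exceed $d$, which excludes the shrinkage paradox.

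## 4 Extension to discrete observations and non-normal models

With discrete observations, a study overshoots its boundary. We now show that the overshoot can be discarded at little cost.

Let the observations $Y_j$ have a known null distribution $F$ with mean zero and variance one. In a parametric model, take $Y_j$ to be the standardised score. Fix $a_i\in(0,1)$ and a total of $n\ge k$ observations. Define $z_i$ as in Box 1 and put $\alpha_0=a_1\cdots a_k$. Suppose that study $i$ starts with $r$ observations remaining, and let $U_j$ be the sum of its own first $j$ observations.

- A study $i<k$ *passes* at the first $j\in\{1,\dots,r-(k-i)\}$ with $U_j+z_i\sqrt{r-j}>c_{i,r}$. The next study then starts. If there is no such $j$, the programme fails.
- Study $k$ uses all remaining observations and passes if $U_r>c_{k,r}$.

Here $c_{i,r}$ is the smallest number for which the probability of passing under $F$ is at most $a_i$. The event $R$ is that all studies pass.

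**Theorem 4.**

*(a) Suppose that, given all earlier studies, the observations of each study in $S$ are independent draws from $F$ or from a stochastically smaller distribution. Then the probability of $R$ is at most $\prod_{i\in S}a_i$, however the other studies generate their data.*

*(b) If all observations are independent draws from $F$, the probability that $R$ and $\{\sum_{j\le n}Y_j>z_0\sqrt n\}$ disagree tends to zero.*

*(c) If $F=\mathrm N(0,1)$ and all observations are independent $\mathrm N(\theta,1)$ with $0\le\theta\le1$, then*

$$0\le\Phi(\theta\sqrt n-z_0)-P_\theta(R)\le C/n,$$

*where $C$ depends only on $a_1,\dots,a_k$.*

The proof is in Appendix C. To interpret (b), consider a one-parameter model that is differentiable in quadratic mean at zero, with positive Fisher information. By contiguity, (b) also holds under common effects $h/\sqrt n$. The relay thus has the limiting power of the pooled score test, which is the largest limiting power of any level $\alpha_0$ test for $h>0$ (van der Vaart, 1998, Chapter 15).

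To interpret (c), fix the desired power and let $\theta\to0$. Each additional observation raises the power of the pooled test by an amount of order $1/n$. The discrete relay therefore needs only a *bounded number* of observations more than a single study at level $\alpha_0$. The two-trials rule needs a fixed proportion more.

## 5 Application

Consider two trials with $a_1=a_2=0.025$, so that $z_0=3.227$ and $z_1=1.960$. When the first trial has used a fraction $f$ of the total sample size, it is closed successfully if its $z$-value reaches

$$\frac{3.227-1.960\sqrt{1-f}}{\sqrt f}.$$

The boundary is $3.30$, $2.70$, $2.57$ and $2.63$ at $f=0.2$, $0.4$, $0.6$ and $0.8$. The second trial receives the remaining sample size and is analysed at level $0.025$.

Two conventional trials with 90% power each have a joint power of 81%. With the same total sample size and a common effect, the relay has 91% power. Table 1 gives the corresponding comparison of sample sizes.

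**Table 1.** Maximum total sample size, in units of $1/\theta^2$, for 90% joint power at a common effect with $\alpha=0.025$. The two columns are $k\{z(\alpha)+\Phi^{-1}(0.9^{1/k})\}^2$ and $\{z(\alpha^k)+\Phi^{-1}(0.9)\}^2$. Both programmes have $\alpha^\le(S)=\alpha^{|S|}$.

| $k$ | $k$-trials rule | Relay $z$-test | Saving |
|---|---|---|---|
| 2 | 25.8 | 20.3 | 21% |
| 3 | 42.8 | 29.7 | 31% |
| 5 | 79.9 | 47.6 | 40% |

The advantage is not confined to equal effects. For any $(\theta_1,\theta_2)$, put $x=\sqrt n\min(\theta_1,\theta_2)$. The two-trials rule with equal sizes has power at most $\Phi(x/\sqrt2-z_1)$, while the relay has power at least $\Phi(x-z_0)$. The second bound exceeds the first when $x>4.33$, and this is the case whenever the first is at least $0.865$. So at every pair of effects where that rule has at least 86.5% power, the relay has more.

## 6 Discussion

Under a common effect and continuous monitoring, protection against flawed individual studies costs exactly as much as lowering the level of one pooled test to $\alpha_*$. If that level is required anyway, the protection costs no further power or sample size. Theorem 1 also gives a justification for the idea of balance behind the sceptical Bayes factor: fixed shares of evidence are necessary and sufficient for attaining the product bound.

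The studies need not run consecutively. They may alternate in any order, provided that study $i$ is closed once its accumulated evidence reaches $\log(1/a_i)$. Then $L_i\le\log(1/a_i)$ for all $i$, and (1) forces equality on success.

The results have limitations. The sizes of at least two studies must be under prospective control, so a completed original study with a single replication leaves nothing to allocate. The design needs unblinded monitoring, the study sizes are random, and estimates from stopped studies are biased. We have not counted the cost of setting up a study. For unequal effects we have proved maximin optimality and the comparison in Section 5, but not optimality at each vector of effects. The lower bound (2) uses sceptics who allow data-dependent bias, and we do not claim it for constant effects. Finally, no replication design protects against a bias that all studies share.

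## Appendix A: The product inequality

We prove Theorem 1. Put $\sigma_N=\inf\{t:M_t\le1/N\}$. Before $\sigma_N$ we have $|u|\le N|H|$, so all stochastic integrals are well defined up to that time. A non-negative martingale is absorbed at zero, and on $R$ we have $M_t=1$ for $t\ge T$. Hence, almost surely on $R$, $\sigma_N=\infty$ for large $N$ and $u=0$ after $T$. This justifies the definition of $L_i$ and identity (1).

**The numbers $a_i$.** The density process of $Q$ with respect to $P_0$ is $M/\alpha_0$. By Girsanov's theorem for absolutely continuous measures, $W_t=X_t-\int_0^tu_s\,ds$ is a $Q$-Brownian motion. Moreover,

$$\int_0^tu_s\,dW_s+\frac12\int_0^tu_s^2\,ds=\log(M_t/\alpha_0)\le\log(1/\alpha_0).$$

Localisation and monotone convergence give $E_Q\int_0^Tu_t^2\,dt\le2\log(1/\alpha_0)$. Thus each $L_i$ is $Q$-integrable, and

$$E_QL_i=\frac12E_Q\int_0^T\mathbf 1\{A_t=i\}u_t^2\,dt\ge0.$$

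So $0<a_i\le1$, and (1) gives $\prod_ia_i=\alpha_0$.

**The lower bound.** Fix $S$ and put $\mu^N_t=u_t\mathbf 1\{A_t\notin S,\ |u_t|\le N\}$. This effect process is allowed in the definition of $\alpha(S)$. Since $\mu^Nu=(\mu^N)^2$, under $Q$ we have

$$\log\Lambda_T^{\mu^N}=\int_0^T\mu^N_t\,dW_t+\frac12\int_0^T(\mu^N_t)^2\,dt.$$

By the Itô isometry and dominated convergence, this tends to $\sum_{i\notin S}L_i$ in $L^1(Q)$. Also $P^{\mu^N}(R)=\alpha_0E_Q\Lambda_T^{\mu^N}$. Fatou's lemma along a subsequence, identity (1) and Jensen's inequality now give

$$\alpha(S)\ge\alpha_0E_Q\exp\Big(\sum_{i\notin S}L_i\Big)=E_Q\exp\Big(-\sum_{i\in S}L_i\Big)\ge\prod_{i\in S}a_i.\tag{4}$$

**The cases of equality.** Clearly (ii) implies (i). If (i) holds, then (4) must be an equality for each $S=\{i\}$. By strict convexity of the exponential, $L_i$ is then $Q$-almost surely constant. This is (iii).

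Now assume (iii), so that $L_i=\log(1/a_i)$ on $R$. Define

$$\mathcal E_t=\exp\Big\{\int_0^{t\wedge\sigma_N}\mathbf 1\{A_s\in S\}\Big(u_s\,dX_s-\frac12u_s^2\,ds\Big)\Big\}.$$

Let $\mu$ vanish whenever $A_t\in S$. Under $P^\mu$, on any finite time interval, $\mathcal E$ is a non-negative local martingale that starts at one. Hence $E^\mu\mathcal E_t\le1$. On the $\mathcal F_t$-measurable event $R\cap\{T\le t,\ \sigma_N=\infty\}$ we have $\mathcal E_t=\prod_{i\in S}a_i^{-1}$. By Markov's inequality, this event has $P^\mu$-probability at most $\prod_{i\in S}a_i$. Letting $N\to\infty$ and then $t\to\infty$ proves (ii).

Finally, suppose that $u\ge0$ and that $\mu_t\le0$ whenever $A_t\in S$. Then $\mathcal E$ has non-positive drift and is a supermartingale. The same argument gives the claim about $\alpha^\le(S)$. ∎

## Appendix B: Fixed study sizes

We prove Proposition 1. Let $n_i$ be the size of study $i$. Let $\Lambda_i$ be the likelihood ratio of the configuration in which only study $i$ has effect zero, relative to the common effect $\theta$. Under the common effect the $\Lambda_i$ are independent, with mean one and variance $e^{\theta^2n_i}-1$. The assumptions give

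$$\operatorname{Cov}(\mathbf 1_R,\Lambda_i)\le-(1-\alpha-\beta)<0.$$

In particular, every $n_i$ is positive. Bessel's inequality yields

$$\sum_{i=1}^k\frac{(1-\alpha-\beta)^2}{e^{\theta^2n_i}-1}\le\operatorname{Var}(\mathbf 1_R)\le\frac14.$$

The function $1/(e^x-1)$ is convex on $(0,\infty)$, so the left side is at least $k(1-\alpha-\beta)^2/(e^{\theta^2n/k}-1)$. Rearranging proves the claim. ∎

## Appendix C: Discrete observations

We prove Theorem 4. The constants $C$ and $K$ depend only on $F$ and the levels, and may change between occurrences.

### Error control

A study's rule depends on earlier studies only through $r$, and the event that it passes is increasing in its observations. Each study $i\in S$ therefore passes with conditional probability at most $a_i$. Successive conditioning proves (a).

### Comparison with the pooled test

For (b) and (c), we may generate one independent sequence $Y_1,\dots,Y_n$ and let the studies use it in order. Put $V=\sum_{j\le n}Y_j-z_0\sqrt n$, and let $D$ be the event that $R$ and $\{V>0\}$ disagree.

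Consider a study $i<k$ that starts with $r$ observations remaining. If it has not passed before step $j$, it passes at that step when its $j$th observation exceeds

$$h_j=c_{i,r}-U_{j-1}-z_i\sqrt{r-j}.$$

Call the excess over $h_j$ the *overshoot* $O_i$. For $j\ge2$, not having passed at step $j-1$ implies $h_j\ge-|z_i|$. For $j=1$, the calibration implies $1-F(h_1)\le a_i<1$. Hence

$$h_j\ge-K\quad\text{at every step.}\tag{5}$$

Write $e_{i,r}=c_{i,r}-z_{i-1}\sqrt r$. Let $r_i$ be the number of observations remaining after study $i$, with $r_0=n$. The sum of the observations in a study $i<k$ that passes is

$$z_{i-1}\sqrt{r_{i-1}}-z_i\sqrt{r_i}+e_{i,r_{i-1}}+O_i.$$

Suppose that study $i$ starts with $r=r_{i-1}$, and let $U_r$ be the sum of all remaining observations. Telescoping gives

$$V=U_r-c_{i,r}+\Gamma_i,\qquad\Gamma_i=\sum_{l\le i}e_{l,r_{l-1}}+\sum_{l<i}O_l.$$

The value of $\Gamma_i$ is known when study $i$ starts.

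Put $q=k-i$, and let $G_i$ be the sum of the last $q$ of the $n$ observations. If study $i<k$ fails, then $U_{r-q}\le c_{i,r}-z_i\sqrt q$. In this case $D$ implies $0<V\le\Gamma_i+G_i-z_i\sqrt q$. If study $k$ is reached, then $D$ implies that exactly one of $V$ and $V-\Gamma_k$ is positive, so $|V|\le|\Gamma_k|$. In both cases, if $i$ is the last study started,

$$|V|\le B_i:=|\Gamma_i|+|G_i|+K\quad\text{on }D.\tag{6}$$

### Proof of (b)

For $i<k$, Donsker's theorem gives

$$r^{-1/2}\max_{1\le j\le r-q}\{U_j+z_i\sqrt{r-j}\}\ \Rightarrow\ \sup_{0\le t\le1}\{W_t+z_i\sqrt{1-t}\}.$$

For $x>z_i$, the continuous martingale $\Phi\{(W_t-x)/\sqrt{1-t}\}$ starts at $\bar\Phi(x)$ and ends in $\{0,1\}$. It therefore reaches $\bar\Phi(z_i)$ with probability $\bar\Phi(x)/\bar\Phi(z_i)$. This is the probability that the supremum is at least $x$. It is continuous and strictly decreasing in $x$, and equals $a_i$ at $x=z_{i-1}$. Hence $e_{i,r}=o(\sqrt r)$. For $i=k$ the same follows from the central limit theorem.

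It follows that $\max_{i,\,r\le n}|e_{i,r}|=o(\sqrt n)$. Finite variance gives $\max_j|Y_j|=o_P(\sqrt n)$, and by (5) each overshoot is at most $\max_j|Y_j|+K$. Thus the bound in (6) is $o_P(\sqrt n)$. Since $V/\sqrt n$ has a continuous limit distribution, the probability of $D$ tends to zero.

### Proof of (c)

Expectations below are under $\theta=0$. For normal observations, each study passes with conditional probability exactly $a_i$. Hence $P_0(R)=\alpha_0=P_0(V>0)$.

**Step 1: the overshoot.** Let a study $i<k$ start with $r$ observations remaining, and let $\tau$ be the step at which it passes. We show that

$$E_0\Big[\frac{e^{2O_i}}{\sqrt{r-\tau}};\ \text{pass}\Big]\le\frac C{\sqrt r}.\tag{7}$$

The normal distribution has an increasing hazard rate, so its excess over a threshold decreases stochastically as the threshold grows. By (5), conditionally on $\tau=j$ and the earlier observations, $e^{2O_i}$ has mean at most $C$ and $\{O_i\le1\}$ has probability at least $1/C$. It therefore suffices to prove (7) with $\mathbf 1\{O_i\le1\}$ in place of $e^{2O_i}$.

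Let $\phi$ be the standard normal density. The conditional density of $U_r$ at $c_{i,r}$,

$$N_j=\frac1{\sqrt{r-j}}\,\phi\Big(\frac{U_j-c_{i,r}}{\sqrt{r-j}}\Big),\qquad 0\le j<r,$$

is a positive martingale with $N_0\le1/\sqrt r$. At a pass with $O_i\le1$ we have $N_\tau\ge\phi(|z_i|+1)/\sqrt{r-\tau}$. Optional stopping proves (7).

**Step 2: the critical values.** We show that the $e_{i,r}$ are bounded. For $i=k$ they vanish. For $i<k$, let $R'$ be the event that the study passes and the remaining $r-\tau$ observations sum to more than $z_i\sqrt{r-\tau}$. Then

$$R'\subset\{U_r>c_{i,r}\},\qquad P_0(R')=a_i\bar\Phi(z_i)=\bar\Phi(z_{i-1}).$$

There are two ways in which $U_r>c_{i,r}$ can occur without $R'$.

- The study passes, and the remaining sum lies in a given interval of length $O_i$. By (7), this has probability at most $C/\sqrt r$.
- The study fails, and $c_{i,r}-G_i<U_{r-q}\le c_{i,r}-z_i\sqrt q$. The variable $U_{r-q}$ is independent of $G_i$, and its density is at most $C/\sqrt r$ because $r-q\ge r/k$. This also has probability at most $C/\sqrt r$.

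Consequently,

$$0\le\bar\Phi(c_{i,r}/\sqrt r)-\bar\Phi(z_{i-1})\le C/\sqrt r.$$

This gives $|e_{i,r}|\le K$ for large $r$, and hence for all $r$.

**Step 3: the disagreement event.** Condition on the data before study $i$ and on $G_i$. Then $B_i$ is fixed, and $V$ has a density of at most $C/\sqrt{r_{i-1}}$. Using (6), Step 2 and the exponential moments of $G_i$, we obtain

$$E_0[e^{|V|};D]\le C\sum_{i=1}^kE_0\Big[\frac{e^{2(O_1+\dots+O_{i-1})}}{\sqrt{r_{i-1}}};\ \text{study }i\text{ starts}\Big]\le\frac C{\sqrt n}.\tag{8}$$

The last inequality applies (7) conditionally to studies $i-1,\dots,1$ in turn.

**Step 4: the power.** The likelihood ratio of $\theta$ to zero is $\kappa e^{\theta V}$, where $\kappa=\exp(\theta\sqrt n\,z_0-n\theta^2/2)$. Since the two tests have the same level,

$$P_\theta(V>0)-P_\theta(R)=\kappa\,E_0\big[(\mathbf 1\{V>0\}-\mathbf 1_R)(e^{\theta V}-1)\big].$$

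The integrand is non-negative and vanishes outside $D$. For $0\le\theta\le1$, convexity gives $|e^{\theta V}-1|\le\theta e^{|V|}$. Moreover,

$$\theta\kappa\le n^{-1/2}\sup_{x\ge0}x\,e^{xz_0-x^2/2}\le C/\sqrt n.$$

Together with (8), this bounds the loss of power by $C/n$. ∎
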